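# A short proof for the estimation of multiple change points in a generalised Ornstein–Uhlenbeck process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Mamon and Davison (2016) locate multiple change points in the drift of a periodic Ornstein–Uhlenbeck process by least squares and by maximum likelihood. Their results are the consistency and convergence rate of the estimated change points, the asymptotic normality of the drift estimator, and the consistency of the Schwarz criterion. We derive all of these from one inequality for the log likelihood, valid simultaneously for every number of change points. The proof needs no preliminary consistency result, no expansion of inverse matrices and no enumeration of the orderings of true and estimated change points.

## 1. Introduction

The generalised Ornstein–Uhlenbeck (OU) process of Dehling, et al. (2010) solves

$$dX_t=\Big(\sum_{k=1}^p\mu_k\varphi_k(t)-aX_t\Big)dt+\sigma\,dW_t,\qquad 0\le t\le T,\tag{1.1}$$

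where $W$ is a standard Brownian motion, $\sigma>0$, and the $\varphi_k$ are known periodic functions. It describes quantities, such as commodity prices, that revert to a seasonal level. We are concerned with the unknown times at which the drift parameter $(\mu_1,\dots,\mu_p,-a)^\top$ changes.

Yao (1988) proved that the Schwarz criterion consistently counts the changes in a Gaussian mean. Convergence rates for multiple change points were obtained for (i) linear regression by Bai and Perron (1998), (ii) the mean of a dependent sequence by Lavielle and Moulines (2000), and (iii) causal time series by Bardet, et al. (2010). For (1.1), Chen, Mamon and Nkurunziza (2016) treat one change point, and Chen, Mamon and Davison (2016), henceforth CMD, treat several. Nkurunziza and Fu (2019) study testing and shrinkage estimation in the same setting.

The rate proofs known to us for these estimators proceed in stages. Consistency comes first. A second argument, confined to partitions near the true one, gives the rate, and a third excludes superfluous change points. CMD carry out the second stage by expanding differences of residual sums of squares. Lavielle and Moulines (2000) and Bardet, et al. (2010), whose methods are closest to ours, work on the intersections of true and fitted segments, but they too establish consistency before the rate.

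Our contribution has three parts.

- First, we replace these stages by one inequality, Proposition 4.1. It rests on the observation that every short intersection adjoins a long one, across a true change point and inside the same fitted segment.
- Second, we deduce from it CMD's Propositions 4.1–4.3 and 5.1 and their Corollaries 4.1–4.2. Fixed and shrinking shifts are handled together.
- Third, the hypotheses become weaker. A shift of size $v$ need only satisfy $Tv^2\to\infty$, the penalty may diverge arbitrarily slowly, and no condition is imposed on the eigenvalues of random matrices.

Several ingredients are borrowed. Bounding the noise by a subquadratic function of the estimation error is standard in M-estimation (van der Vaart and Wellner (1996), Section 3.2). Our maximal inequality is of the type due to Hájek and Rényi (1955), which is used throughout the works above. The periodic comparison process comes from Dehling, et al. (2010), and the cost of missing a change point is computed as in Bai and Perron (1998). Lin, et al. (2017) deduce locations from the squared error of a fitted step function. Verzelen, et al. (2020) remark that this route has given pessimistic bounds; here it gives the full rate, because the squared error is bounded in probability.

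Section 2 sets out the problem, and Section 3 collects the facts needed about the likelihood. Sections 4 and 5 treat the locations and the number of change points. Section 6 covers two variants of the estimators, and Section 7 concludes. The main proof occupies Appendices A–D.

## 2. Description of the change-point problem

CMD use two forms of (1.1). Their exact likelihood is that of the diffusion, whilst their least-squares proofs take the Euler–Maruyama scheme as the law of the data. One notation covers both.

Fix $\Delta\ge0$. If $\Delta>0$, the grid points are $t_i=i\Delta$, and $[t]$ is the last one not exceeding $t$. If $\Delta=0$, every time is a grid point and $[t]=t$. As in CMD, the period is 1 and $T\to\infty$ through integers that are grid points. In particular, $\Delta$ is rational. The model is

$$dX_t=V_t^\top\theta(t)\,dt+\sigma\,dW_t,\qquad V_t=\big(\varphi_1([t]),\dots,\varphi_p([t]),X_{[t]}\big)^\top .\tag{2.1}$$

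There are $m^0$ change points $0=\tau_0^0<\tau_1^0<\dots<\tau^0_{m^0}<\tau^0_{m^0+1}=T$. On the $j$th regime $I_j=[\tau_{j-1}^0,\tau_j^0)$,

$$\theta(t)=\theta^{(j)}=(\mu_1^{(j)},\dots,\mu_p^{(j)},-a^{(j)})^\top .$$

For $\Delta=0$, (2.1) is the diffusion. For $\Delta>0$, it is the regression

$$Y_i:=X_{t_{i+1}}-X_{t_i}=\Delta\, V_{t_i}^\top\theta(t_i)+e_i,\qquad e_i\ \text{independent }\mathcal N(0,\sigma^2\Delta).$$

We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and the length of an interval. The size of the $j$th shift is $v_j=|\theta^{(j+1)}-\theta^{(j)}|$.

**Assumption 1.** The $\tau_j^0$ are grid points, and $\tau_j^0/T\to s_j^0$ with $0=s_0^0<s_1^0<\dots<s^0_{m^0+1}=1$.

**Assumption 2.** The $\varphi_k$ are 1-periodic and Riemann integrable, hence bounded. No non-trivial linear combination of the functions $t\mapsto\varphi_k([t])$ vanishes almost everywhere.

**Assumption 3.** Each $\theta^{(j)}$ may depend on $T$, and converges to a limit for which $a^{(j)}>0$ and $a^{(j)}\Delta<2$. Moreover, $Tv_j^2\to\infty$ for $1\le j\le m^0$.

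Placing the change points on the grid loses nothing, since in the Euler scheme a change takes effect at the next grid point. The linear independence in Assumption 2 follows from CMD's orthogonality condition when $\Delta=0$, and from their eigenvalue condition when $\Delta>0$. The restrictions on $a^{(j)}$ express mean reversion, which CMD use when they take ergodic limits. Assumption 3 includes their fixed shifts and their shrinking shifts, for which $T^{1/2-r}v_j\to\infty$ with some $0<r<1/2$.

The initial value $X_0$ is independent of $W$ and does not depend on $T$. We condition on it throughout. By dominated convergence, the conclusions about the estimators then hold unconditionally. The letters $c,C$ denote positive constants that do not depend on $T$, and $T$ is always large. We write $\|\cdot\|_q$ for the $L^q(P)$ norm and $\|\cdot\|$ for the $L^2[0,T]$ norm.

## 3. Preliminary results on the likelihood

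### 3.1. Log likelihood and the MLE of the drift

A *candidate* is a partition of $[0,T)$ at grid points, called its *breaks*, together with an $\mathbb R^{p+1}$-valued function $f$ that is constant on each segment. Its log likelihood is

$$\log\ell(f)=\frac1{\sigma^2}\int_0^Tf(t)^\top V_t\,dX_t-\frac1{2\sigma^2}\int_0^T\big(f(t)^\top V_t\big)^2dt.\tag{3.1}$$

For an interval $I$, put

$$Q(I)=\int_IV_tV_t^\top dt,\qquad M(I)=\sigma\int_IV_t\,dW_t.$$

Given breaks $\tau$, the maximum likelihood estimator (MLE) $\hat f_\tau$ equals $Q(S)^{-1}\int_SV_t\,dX_t$ on each segment $S$.

The non-empty intersections of the segments of $f$ with the true regimes are called *cells*. On a cell $I$, the difference $f-\theta$ has a constant value $u_I$. Substituting (2.1) into (3.1) gives

$$\Lambda(f):=\sigma^2\big(\log\ell(f)-\log\ell(\theta)\big)=\sum_{\text{cells }I}\Big(u_I^\top M(I)-\tfrac12u_I^\top Q(I)u_I\Big).\tag{3.2}$$

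### 3.2. Asymptotic behaviour of $Q$ and $M$

At grid points $t\geq0$, let $\rho_j(t)=e^{-a^{(j)}t}$ if $\Delta=0$, and $\rho_j(t)=(1-a^{(j)}\Delta)^{t/\Delta}$ otherwise. Extend $W$ to a two-sided Brownian motion. At grid points, the process

$$\tilde X_t^{(j)}=\int_{-\infty}^t\rho_j(t-[s]-\Delta)\Big(\sum_k\mu_k^{(j)}\varphi_k([s])\,ds+\sigma\,dW_s\Big)$$

solves the equation of regime $j$. Its variance is $\gamma_j=\sigma^2/\{a^{(j)}(2-a^{(j)}\Delta)\}$. Its mean has period $\Pi$, where $\Pi$ is any fixed positive integer that is a grid point.

Let $\tilde V_t^{(j)}$ be $V_t$ with $\tilde X^{(j)}$ in place of $X$, and define

$$\Sigma_j=\frac1\Pi\int_0^\Pi\mathrm E\,\tilde V_t^{(j)}\tilde V_t^{(j)\top}dt.$$

For $\Delta=0$ and orthonormal $\varphi_k$, this is CMD's matrix $\Sigma_j$. Put $\Sigma(t)=\Sigma_j$ on $I_j$, and measure the noise on an interval by

$$N(I)=|M(I)|+\Big|Q(I)-\int_I\Sigma(t)\,dt\Big|.$$

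**Proposition 3.1.** *Under Assumptions 1–3, each $\Sigma_j$ converges to a positive definite matrix $\Sigma_j^\infty$. In particular, the eigenvalues of $\Sigma(t)$ lie in $[\lambda,1/\lambda]$ for some constant $\lambda>0$. For every $q\ge2$ and every interval $I\subset[0,T]$,*

$$\|N(I)\|_q\le C_q|I|^{1/2}.\tag{3.3}$$

*Proof:* See Appendix A.

**Proposition 3.2.** *Under Assumptions 1–3, there is a random variable $K$ with $\mathrm EK\le C$ such that*

$$N(I)\le K\sqrt T\quad\text{for every interval }I\subset[0,T],\tag{3.4}$$

$$v_jN(I)\le K(1+v_j^2|I|)^{3/4}\quad\text{whenever }\tau_j^0\text{ is an endpoint of }I,\ 1\le j\le m^0.\tag{3.5}$$

*Proof:* See Appendix A.

## 4. Estimation of the change points and its asymptotic properties

### 4.1. The least-squares and maximum log-likelihood methods

Following Section 6 of CMD, fix a minimal segment length $h=\epsilon T$, where $0<\epsilon<\min_j(s_j^0-s_{j-1}^0)$. A candidate is *admissible* if all its segments have length at least $h$. Its values and its number of breaks are otherwise unrestricted. The true function $\theta$ is admissible. Proposition 6.1 below removes the length constraint from the least-squares estimator.

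When $m^0$ is known, let $\hat\tau$ maximise $\log\ell(\hat f_\tau)$ over admissible partitions with $m^0$ breaks, and put $\hat s_j=\hat\tau_j/T$. By (3.4), the eigenvalues of $Q(S)$ are at least $\lambda h-K\sqrt T$ for all $S$ with $|S|\ge h$. Hence, with probability tending to one, all the $\hat f_\tau$ exist and the maximum is attained.

For $\Delta>0$,

$$\sum_i\big(Y_i-\Delta\,V_{t_i}^\top f(t_i)\big)^2=\sum_iY_i^2-2\Delta\sigma^2\log\ell(f).$$

Thus, as CMD observe, $\hat\tau$ is also the least-squares estimator.

**Consistency and rate of the estimator**

**Proposition 4.1.** *Under Assumptions 1–3, there is a random variable $K'=O_p(1)$ such that, with probability tending to one, every admissible $f$ satisfies*

$$-K'-C\|f-\theta\|^2\ \le\ \Lambda(f)\ \le\ K'-c\|f-\theta\|^2.\tag{4.1}$$

*Proof:* See Appendix B.

**Proposition 4.2.** *Under Assumptions 1–3,*

$$v_j^2\,|\hat\tau_j-\tau_j^0|=O_p(1),\qquad j=1,\dots,m^0.\tag{4.2}$$

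*In particular, $\hat s_j\to s_j^0$ in probability. If $\tau_j^0=s_j^0T+O(1)$, then $Tv_j^2|\hat s_j-s_j^0|=O_p(1)$, which for fixed shifts reads $T|\hat s_j-s_j^0|=O_p(1)$.*

*Proof:* See Appendix B.

### 4.2. Asymptotic normality of the drift estimator

**Corollary 4.1.** *Suppose Assumptions 1–3 hold. Let $\hat\tau$ be the estimator above, or any other estimator satisfying (4.2), and let $\hat\theta^{(j)}$ be the MLE on its $j$th segment. With $\Gamma_j=(s_j^0-s_{j-1}^0)\Sigma_j^\infty$,*

$$\sqrt T\big(\hat\theta^{(j)}-\theta^{(j)}\big)_{j=1}^{m^0+1}\xrightarrow[T\to\infty]{D}\mathcal N\Big(0,\ \sigma^2\,\mathrm{diag}\big(\Gamma_1^{-1},\dots,\Gamma_{m^0+1}^{-1}\big)\Big).$$

*Proof:* See Appendix C.

## 5. Estimation of the number of change points

When $m^0$ is unknown, CMD minimise

$$\mathcal{IC}(m)=-2\max_\tau\log\ell(\hat f_\tau)+(m+1)(p+1)\phi(T).$$

The maximum is over admissible partitions with $m$ breaks, and $\mathcal{IC}(m)=\infty$ if there are none.

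**Proposition 5.1.** *Suppose Assumptions 1–3 hold, $\phi(T)\to\infty$, and $\phi(T)=o(Tv_j^2)$ for every $j$. Then*

$$P\big(\mathcal{IC}(m^0)<\mathcal{IC}(m)\ \text{for all }m\ne m^0\big)\to1.$$

*Proof:* See Appendix D.

The Schwarz penalty $\phi(T)=\log(T/\Delta)$, or $\log T$ when $\Delta=0$, meets these conditions for both kinds of shift considered by CMD. They describe their conclusion as holding with probability 1 for large $T$. We read this as probability tending to one, in line with the $O_p$ bounds in their proof.

## 6. Two variants arising in computation

Nothing above depends on this section. It covers two other ways of reading CMD's definitions.

Their algorithms impose the minimal length $h$, but their displayed definition of the least-squares estimator does not show it. The next result covers the unconstrained estimator.

**Proposition 6.1.** *Suppose Assumptions 1–3 hold, $\Delta>0$, and $T^{1/2-r}v_j\to\infty$ for all $j$ and some $0<r<1/2$. Then Proposition 4.2 and Corollary 4.1 remain true when the search runs over all grid partitions with $m^0$ breaks. Any least-squares solution may be used on a segment where $Q$ is singular.*

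*Proof:* See Appendix E.

One may also apply the grid criterion to the diffusion itself, sampled with a mesh $\delta\le1$ that divides $T$. Write $\varphi=(\varphi_1,\dots,\varphi_p)^\top$ and

$$\omega(\delta)=\delta+\sup_s\int_s^{s+1}\big|\varphi(t)-\varphi(\delta\lfloor t/\delta\rfloor)\big|\,dt.$$

By Riemann integrability, $\omega(\delta)\to0$ as $\delta\to0$. For Lipschitz $\varphi$, it is $O(\delta)$.

**Proposition 6.2.** *Let $X$ satisfy Assumptions 1–3 with $\Delta=0$. Propositions 4.2 and 5.1 hold for the grid criterion of mesh $\delta$ in each of the following cases.*

*(i) The mesh satisfies $T\omega(\delta)^2=O(1)$, and the criterion is evaluated at either the grid least-squares coefficients or the continuous-time MLE.*

*(ii) The parameters are fixed, $\delta$ is fixed and sufficiently small, and the grid least-squares coefficients are used.*

*In both cases, Corollary 4.1 applies to the continuous-time MLE on the fitted segments.*

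*Proof:* See Appendix E.

Some restriction on the mesh is necessary here. Appendix E ends with an example in which the grid criterion, evaluated at the continuous-time MLE, gives an inconsistent estimator.

## 7. Conclusion

Inequality (4.1) says that no admissible candidate improves on the true log likelihood by more than a stochastically bounded amount, and that squared error is charged at a fixed rate. The first fact excludes superfluous change points, and the second locates the true ones. Beyond the quadratic form (3.2), the OU model enters only through Proposition 3.1. The inequality therefore holds for any regression that satisfies the bounds of that proposition with $q=4$.

## Appendix A. Proofs of the propositions in Section 3

**Proof of Proposition 3.1.** For $b\in\mathbb R^p$ and $b_0\in\mathbb R$, the quadratic form of $\Sigma_j$ at $(b,b_0)$ is

$$\frac1\Pi\int_0^\Pi\Big(\sum_kb_k\varphi_k([t])+b_0\,\mathrm E\tilde X^{(j)}_{[t]}\Big)^2dt+b_0^2\gamma_j.$$

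By Assumption 2, it vanishes only at zero. Since $\Sigma_j$ is continuous in $\theta^{(j)}$, the first assertion follows.

As $N$ is subadditive, it suffices to prove (3.3) for $I\subset I_j$. We have $|\rho_j(t)|\le e^{-ct}$, and at grid points of $[\tau^0_{j-1},\tau^0_j]$,

$$X_t-\tilde X_t^{(j)}=\rho_j(t-\tau_{j-1}^0)\big(X_{\tau_{j-1}^0}-\tilde X^{(j)}_{\tau_{j-1}^0}\big).$$

Induction on $j$ gives $\|V_t\|_2\le C$ on $[0,T]$, and then $\|V_t-\tilde V_t^{(j)}\|_2\le Ce^{-c(t-\tau_{j-1}^0)}$ on $I_j$. The function $\mathrm E\,\tilde V_t^{(j)}\tilde V_t^{(j)\top}$ is bounded and $\Pi$-periodic, with average $\Sigma_j$. Therefore

$$\big|\mathrm EQ(I)-|I|\Sigma_j\big|\le C\min(1,|I|)\le C|I|^{1/2}.\tag{A.1}$$

The process $X$ is Gaussian. For grid points $s\le t$, the variable $X_t$ is a multiple of $X_s$, with coefficient at most $e^{-c(t-s)}$ in modulus, plus a term independent of $X_s$. Hence $\kappa=\mathrm{Cov}(X_s,X_t)$ is $O(e^{-c(t-s)})$, and so is

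$$\mathrm{Cov}(X_s^2,X_t^2)=2\kappa^2+4\kappa\,\mathrm EX_s\,\mathrm EX_t.$$

Integrating over $I\times I$ shows that each entry of $Q(I)$ has variance at most $C|I|$. Itô's isometry gives $\mathrm E|M(I)|^2\le C|I|$. With (A.1), this proves (3.3) for $q=2$.

If $\xi$ is an $L^2$ limit of polynomials of degree at most two in jointly Gaussian variables, then $\|\xi\|_q\le C_q\|\xi\|_2$ (Janson (1997), Theorem 5.10). The entries of $M(I)$ and $Q(I)-|I|\Sigma_j$ are of this form, which gives (3.3) for every $q$. ∎

**Proof of Proposition 3.2.** For an interval $J$, let $N^*(J)$ be the supremum of $N$ over its subintervals. Up to a null set, each subinterval is a disjoint union of dyadic subintervals of $J$, with at most two from each generation. By (3.3) with $q=4$, the maximum of $N$ over the $2^k$ intervals of generation $k$ has mean at most $C2^{k/4}(2^{-k}|J|)^{1/2}$. Since $N$ is subadditive and continuous in the endpoints, summing over $k$ gives

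$$\mathrm EN^*(J)\le C|J|^{1/2}.\tag{A.2}$$

Let $J_{jk}=\{t\in[0,T]:v_j^2|t-\tau_j^0|\le2^{k+1}\}$, and set

$$K=T^{-1/2}N^*([0,T])+\sum_{j=1}^{m^0}\sum_{k\ge0}2^{-3k/4}\,v_jN^*(J_{jk}).$$

Then $\mathrm EK\le C$ by (A.2), and (3.4) holds. If $\tau_j^0$ is an endpoint of $I$, choose $k$ with $2^k\le1+v_j^2|I|<2^{k+1}$. Then $I\subset J_{jk}$, so $v_jN(I)\le2^{3k/4}K$, which gives (3.5). ∎

## Appendix B. Proofs of the propositions in Section 4.1

**Proof of Proposition 4.1.** Let $f$ be admissible, and put $x=\|f-\theta\|$ and $\beta=x\sqrt{2/h}$. There are at most $2/\epsilon$ cells, and $x^2=\sum_I|u_I|^2|I|$. By (3.2),

$$\Big|\Lambda(f)+\frac12\int_0^T(f-\theta)^\top\Sigma\,(f-\theta)\,dt\Big|\le\sum_I\big(|u_I|+|u_I|^2\big)N(I).\tag{B.1}$$

If $|I|\ge h/2$, then $|u_I|\le\beta$.

Suppose $|I|<h/2$. Then $I$ is neither a whole regime nor a whole segment of $f$. So one of its endpoints is an end of the segment $S$ containing it, and the other is a true change point $\tau_j^0$ interior to $S$. Let $I'$ be the cell on the other side of $\tau_j^0$. Either $I'$ is a whole regime or $I'=S\setminus I$, and in both cases $|I'|\ge h/2$. Since $f$ is constant on $S$, we have $|u_I-u_{I'}|=v_j$. It follows that

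$$|u_I|\le v_j+\beta,\qquad v_j^2|I|\le2|u_I|^2|I|+2|u_{I'}|^2|I'|\le2x^2.$$

As $v_j$ is bounded, the first inequality gives $|u_I|+|u_I|^2\le Cv_j+2(\beta+\beta^2)$. The second inequality and (3.5) give $v_jN(I)\le K(1+2x^2)^{3/4}$.

Using (3.4) for the terms in $\beta$, we find that every cell, long or short, contributes at most

$$CK(1+2x^2)^{3/4}+2(\beta+\beta^2)K\sqrt T$$

to (B.1). Since $h=\epsilon T$, the right side of (B.1) is at most

$$CK(1+x^2)^{3/4}+\frac{CK}{\sqrt T}\,x^2.$$

By Young's inequality, the first term is at most $\lambda x^2/8+K'$, where $K'=C'(1+K^4)=O_p(1)$ for a constant $C'$. The second is at most $\lambda x^2/8$ on the event $\{CK\le\lambda\sqrt T/8\}$. This event does not depend on $f$, and its probability tends to one. Finally, the integral in (B.1) lies between $\lambda x^2$ and $x^2/\lambda$. This proves (4.1) with $c=\lambda/4$. ∎

**Proof of Proposition 4.2.** Let $d_j(f)$ be the distance from $\tau_j^0$ to the nearest break of $f$, capped at $h/2$. The function $f$ takes a single value $w$ within this distance of $\tau_j^0$. Thus

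$$\|f-\theta\|^2\ge d_j(f)\big(|w-\theta^{(j)}|^2+|w-\theta^{(j+1)}|^2\big)\ge\tfrac12v_j^2\,d_j(f).\tag{B.2}$$

Let $\hat f=\hat f_{\hat\tau}$. Since $\theta$ is a competitor, $\Lambda(\hat f)\ge0$. By (4.1), $\|\hat f-\theta\|^2=O_p(1)$, and so $v_j^2d_j(\hat f)=O_p(1)$ by (B.2).

Because $hv_j^2\to\infty$, with probability tending to one each of the $m^0$ disjoint windows $(\tau_j^0-h/2,\tau_j^0+h/2)$ contains a break of $\hat f$. There are only $m^0$ breaks, so the $j$th window contains $\hat\tau_j$ and no other. Hence $d_j(\hat f)=|\hat\tau_j-\tau_j^0|$, which proves (4.2). The other assertions follow from Assumption 1 and $Tv_j^2\to\infty$. ∎

## Appendix C. Proof of Corollary 4.1

Let $J_k$ be the interval between $\hat\tau_k$ and $\tau_k^0$. By (4.2) and (3.5), $|J_k|=O_p(v_k^{-2})=o_p(T)$ and

$$|M(J_k)|+v_k|Q(J_k)|\le CN(J_k)+Cv_k|J_k|=O_p(1/v_k)=o_p(\sqrt T).$$

With probability tending to one, the $j$th fitted segment $\hat I_j$ arises from $I_j$ by adding or removing $J_{j-1}$ and $J_j$, and any added piece lies in a neighbouring regime. Here $J_0$ and $J_{m^0+1}$ are empty. The normal equations therefore give

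$$Q(\hat I_j)\big(\hat\theta^{(j)}-\theta^{(j)}\big)=M(\hat I_j)+\int_{\hat I_j}V_tV_t^\top\big(\theta(t)-\theta^{(j)}\big)dt=M(I_j)+o_p(\sqrt T).$$

By (3.4), both $Q(\hat I_j)/T$ and $Q(I_j)/T$ converge in probability to $\Gamma_j$.

We use the central limit theorem for Itô integrals (Kutoyants (2004), Proposition 1.21): if $H_T$ is progressively measurable and $\int_0^TH_T^2\,dt$ converges in probability to a constant $\varsigma^2$, then $\int_0^TH_T\,dW$ converges in distribution to $\mathcal N(0,\varsigma^2)$. For fixed vectors $b_j$, take

$$H_T(t)=T^{-1/2}\sum_jb_j^\top V_t\mathbf 1_{I_j}(t),\qquad\text{so that}\qquad\varsigma^2=\sum_jb_j^\top\Gamma_jb_j.$$

By the Cramér–Wold device, the vectors $M(I_j)/\sqrt T$ converge jointly to independent $\mathcal N(0,\sigma^2\Gamma_j)$ vectors. Slutsky's theorem completes the proof. ∎

## Appendix D. Proof of Proposition 5.1

Let $\Lambda_m$ be the maximum of $\Lambda$ over admissible candidates with $m$ breaks. Since $\Lambda_{m^0}\ge0$,

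$$\mathcal{IC}(m)-\mathcal{IC}(m^0)\ge-2\Lambda_m/\sigma^2+(m-m^0)(p+1)\phi(T).$$

We work on the event where (4.1) holds.

If $m>m^0$, then $\Lambda_m\le K'$. The difference is therefore at least $\phi(T)-2K'/\sigma^2$.

If $m<m^0$, each candidate leaves one of the $m^0$ windows of Appendix B without a break, so $d_j(f)=h/2$ for some $j$. By (B.2) and (4.1), $\Lambda_m\le K'-cT\min_jv_j^2$. The difference is therefore at least $cT\min_jv_j^2-C\phi(T)-2K'/\sigma^2$.

Both lower bounds are independent of $m$ and tend to infinity in probability. ∎

## Appendix E. Proofs of the results in Section 6

**Proof of Proposition 6.1.** Fix $0<\alpha<r/2$. Apply Markov's inequality and (3.3), with $q\alpha>2$, to each of the $O(T^2)$ grid intervals. With probability tending to one, $N(I)\le T^\alpha|I|^{1/2}$ for all of them, and also $\max_ie_i^2\le T^\alpha$. We work on this event.

A cell with $|I|\ge T^{3\alpha}$ has all eigenvalues of $Q(I)$ at least $\lambda|I|/2$. Its term in (3.2) is at most

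$$T^\alpha|u_I||I|^{1/2}-\lambda|u_I|^2|I|/4\le2T^{2\alpha}/\lambda-\lambda|u_I|^2|I|/8.$$

The term of a shorter cell equals

$$\frac1{2\Delta}\sum_{t_i\in I}\Big(e_i^2-\big(e_i-\Delta\,u_I^\top V_{t_i}\big)^2\Big)\le CT^{4\alpha}.$$

Put $\eta=\frac14\min_j(s_j^0-s_{j-1}^0)$. Suppose $f$ has $m^0$ breaks, none within $\eta T$ of some $\tau_j^0$. The two cells adjoining $\tau_j^0$ then have length at least $\eta T$. As in (B.2),

$$\Lambda(f)\le CT^{4\alpha}-\lambda\eta Tv_j^2/16<0=\Lambda(\theta).$$

So every unconstrained optimiser has a break within $\eta T$ of each $\tau_j^0$. Its segments have length at least $\eta T$, and it solves the constrained problem with $\epsilon=\eta$. ∎

**Proof of Proposition 6.2.** Put $\bar t=\delta\lfloor t/\delta\rfloor$ and $U_t=V_{\bar t}$. Let $\theta'$ be a bounded deterministic candidate whose breaks are the $\tau_j^0$ rounded to the grid. Identity (3.2) holds for the grid criterion centred at $\theta'$, with

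$$Q'(I)=\int_IU_tU_t^\top dt,\qquad M'(I)=\sigma\int_IU_t\,dW_t+\int_IU_t\big(V_t^\top\theta(t)-U_t^\top\theta'(t)\big)dt.$$

It remains to verify Proposition 3.1 for these quantities. The integrands of the $dt$ integrals are polynomials of degree at most two in Gaussian variables with exponentially decaying covariances. As in Appendix A, $Q'(I)$ and $M'(I)$ therefore differ from their means by at most $C_q|I|^{1/2}$ in $L^q$. Rounding the change points alters the means by $O(\min(1,|I|))$ and does not affect (4.2), so we may ignore it.

Itô's formula gives $|\mathrm EX_t-\mathrm EX_{\bar t}|+|\mathrm EX_t^2-\mathrm EX_{\bar t}^2|+|\mathrm EX_{\bar t}(X_t-X_{\bar t})|\le C\delta$. Hence

$$|\mathrm EU_tU_t^\top-\mathrm EV_tV_t^\top|+|\mathrm EU_tV_t^\top-\mathrm EV_tV_t^\top|\le C\big(\delta+|\varphi(t)-\varphi(\bar t)|\big).\tag{E.1}$$

(i) Take $\theta'^{(j)}=\theta^{(j)}$. By (E.1), $|\mathrm EM'(I)|+|\mathrm EQ'(I)-\mathrm EQ(I)|$ is at most $C|I|$ if $|I|\le1$, and at most $C\omega(\delta)|I|$ otherwise. Both bounds are $O(|I|^{1/2})$. So Proposition 3.1 holds with the same $\Sigma_j$, and the proofs of Propositions 3.2, 4.1, 4.2 and 5.1 apply to the least-squares fit.

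Now suppose the continuous-time MLE is inserted. On the partition of $\theta'$, it satisfies $\|f-\theta'\|=O_p(1)$ by Corollary 4.1. The lower bound in (4.1) then shows that the optimised value of $\Lambda$ with $m^0$ breaks is at least $-O_p(1)$. This can replace the bound $\Lambda\ge0$ in Appendices B and D.

(ii) Let $\Pi$ be a positive integer multiple of $\delta$ that is itself an integer, and take

$$\Sigma_j'=\frac1\Pi\int_0^\Pi\mathrm E\,\tilde V^{(j)}_{\bar t}\tilde V^{(j)\top}_{\bar t}dt,\qquad\theta'^{(j)}=(\Sigma_j')^{-1}\Big(\frac1\Pi\int_0^\Pi\mathrm E\,\tilde V^{(j)}_{\bar t}\tilde V_t^{(j)\top}dt\Big)\theta^{(j)}.$$

By (E.1) applied to $\tilde V^{(j)}$, these tend to $\Sigma_j$ and $\theta^{(j)}$ as $\delta\to0$. For small $\delta$, therefore, $\Sigma'_j$ is positive definite and the shifts of $\theta'$ are non-zero. The argument for (A.1) gives

$$|\mathrm EM'(I)|+\big|\mathrm EQ'(I)-|I|\Sigma_j'\big|\le C\min(1,|I|),\qquad I\subset I_j.$$

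So Proposition 3.1 holds with $\Sigma_j'$, and the same proofs apply. ∎

**An inconsistent case.** Sample the diffusion with $\delta=1$. Take $p=m^0=1$, $\varphi_1=1$, $\mu^{(1)}=\mu^{(2)}=0$, $a^{(1)}=1$ and $a^{(2)}=3/2$. Evaluate the grid sum of squared errors, $SSE$, at the continuous-time MLE.

In regime $j$, $\mathrm E(Y_i\mid X_{t_i})=-b_jX_{t_i}$ with $b_j=1-e^{-a^{(j)}}$. A break at $sT$ with $s\ne s_1^0$ creates one segment that meets both regimes, in lengths asymptotic to $l_1T$ and $l_2T$. Put $w_j=l_j\gamma_j$. The MLE of $(\mu,a)$ on that segment tends to $(0,\bar a)$, where $\bar a=\sum_jw_ja^{(j)}/\sum_jw_j$. Consequently $\{SSE(sT)-SSE(\tau_1^0)\}/T$ converges in probability to

$$\sum_{j=1}^2w_j\Big((\bar a-b_j)^2-(a^{(j)}-b_j)^2\Big)=\frac{w_1w_2}{w_1+w_2}\Big(e^{-1}-e^{-3/2}-\frac14\Big)<0.$$

The convergence is uniform in $s\in[\epsilon,1-\epsilon]$, by (A.2) applied to the continuous and the sampled statistics. The limit is continuous in $s$, zero at $s_1^0$ and negative elsewhere. Hence the minimiser does not converge to $s_1^0$.
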